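# Adding links to raise a large node-connectivity by one is NP-hard to approximate within 1.68

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *We prove a hardness result for the following augmentation problem. Given a $k$-connected graph $G=(V,E)$ and a set $L\subseteq\binom V2\setminus E$ of links, find a smallest set $F\subseteq L$ such that $G+F$ is $(k+1)$-connected. For every sufficiently large fixed $k$, it is NP-hard to approximate this problem within $1.68$. For edge-connectivity, methods that originate in up-link augmentation give ratio $1.5+\varepsilon$ for all $k$, even with costs. Hence, unless P = NP, that guarantee has no node analogue valid for all $k$. The bound $1.68$ also holds, for large fixed $k$, for the rooted and directed versions and for the minimum cost $k$-connected spanning subgraph problem.*

## 1. Introduction

The study of connectivity augmentation goes back to [Eswaran and Tarjan 1976]. One is given a graph of node- or edge-connectivity $k$ and a set of candidate edges with costs, the *links*, and seeks the cheapest links that raise the connectivity to $k+1$. For trees, both versions are NP-hard and have 2-approximations [Frederickson and Ja'Ja' 1981].

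In the edge version, one can split each link into two *up-links* (links from a node to an ancestor), solve the resulting problem exactly, and then improve the solution. This gave the ratios $1+\ln 2+\varepsilon$ and $1.5+\varepsilon$ for trees [Traub and Zenklusen 2021, Traub and Zenklusen 2022]. With directed links in the role of up-links, it gave $1.5+\varepsilon$ for every $k$ [Traub and Zenklusen 2023]. Other methods give $1.393$ for unit costs and every $k$ [Cecchetto et al. 2021], and $1.49$ for trees with general costs [Cohen-Addad et al. 2026].

We denote the node version by **$k$-NCAP**. It has a $17/3$-approximation for all $k$ [Belgi and Nutov 2026], and a $1.892$-approximation for $k=1$ and unit costs [Angelidakis et al. 2023]. Its *rooted* version asks only for $k+1$ internally disjoint paths from a given root to every other node, and has a 2-approximation based on splitting links [Frank and Tardos 1989, Khuller and Raghavachari 1996]. The strongest published lower bound for $k$-NCAP that we know of is APX-hardness [Kortsarz et al. 2004]. The much larger lower bounds in that paper need requirements on only some pairs of nodes.

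An efficient algorithm for node-connectivity augmentation of a tree by up-links was given by [Azevedo and Wakabayashi], who asked whether it has applications like those of its edge counterpart. We establish a limit on this analogy. We show that, for every sufficiently large fixed $k$, approximating $k$-NCAP within $1.68$ is NP-hard, even with unit costs (Theorem 3). Thus, unless P = NP, node-connectivity augmentation is strictly harder to approximate than edge-connectivity augmentation. The result says nothing about small $k$, such as $k=1$.

Up-links are also the source of the hardness. A link can repair two different parts of a graph, one at each end. In our yes-instances, every link of some solution does so. In the no-instances, the links bought for one part reach the other as randomly placed up-links on a path, and these overlap wastefully.

Several ingredients are borrowed. Reductions from label cover to node-connectivity problems appear in [Kortsarz et al. 2004]. The contrast between an exact cover and a random one is from [Feige 1998], and layered label cover is from [Dinur et al. 2005]. We equalize averages by choosing a random scale, as in [Feige et al. 2017].

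## 2. A poset covering problem contained in $k$-NCAP

We begin with an auxiliary problem, **Poset Cover**. An instance has a set of *gadgets* and a set of *connectors*. Each gadget $g$ has a finite poset $P_g$ with a least element. An *ideal* of $P_g$ is a non-empty, downward closed subset. The symbol $\infty$ is larger than all elements and belongs to no ideal.

Each connector $e$ has a positive integer cost $c(e)$ and joins two distinct gadgets. No two connectors join the same pair. At each of its two gadgets $g$, the connector has a *start* $s_g(e)\in P_g$ and an *end* $t_g(e)\in P_g\cup\{\infty\}$, with $t_g(e)\not\le s_g(e)$. It *covers* an ideal $I$ of $P_g$ if $s_g(e)\in I$ and $t_g(e)\notin I$. We seek a cheapest set of connectors that covers all ideals of all gadgets. When $P_g$ is a chain, the requirement at $g$ is to cover a path by up-links.

An instance is *$C$-bounded* if two conditions hold. First, the poset sizes, the costs and the number of connectors at each gadget are at most $C$. Second, the elements have *ranks* $\rho(x)\in\{1,\dots,C\}$ such that, whenever $e$ joins $g$ and $g'$ (in either order) and $t_g(e)\ne\infty$,

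$$\rho(t_g(e))>\rho(y)\quad\text{for all } y\in P_{g'} \text{ with } y\not\ge t_{g'}(e). \tag{1}$$

**Theorem 1.** *For every $C$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$. A $C$-bounded instance of Poset Cover can be transformed in polynomial time into a unit-cost instance $(G,L)$ of $k$-NCAP with the same optimum. For a suitable root $r$, the rooted version on $(G,L)$ has the same feasible solutions as $k$-NCAP.*

*Proof.* We first enlarge the posets. Let $e$ join $g$ and $g'$, and let $c=c(e)$. Add new elements $a_1,\dots,a_{c-1}$ to $P_g$. Each lies strictly above only the least element, and strictly below exactly the elements $x\ge t_g(e)$. Add $b_1,\dots,b_{c-1}$ to $P_{g'}$ in the same way.

*Nodes.* Each element $x$ receives its own non-empty set $B_x$ of nodes. For a new element this is a single node, which has the same name as the element. Write $B_I=\bigcup_{x\in I}B_x$ and $M_g=B_{P_g}$. For a connector $e$ at $g$, let $\mathrm{Hi}_g(e)$ be the union of the sets $B_x$ with $x\ge t_g(e)$, and let $\mathrm{Lo}_g(e)=M_g\setminus \mathrm{Hi}_g(e)$. The set $\mathrm{Lo}_g(e)$ contains $B_{s_g(e)}$ and all new nodes of $M_g$.

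With each $x\in P_g$ we associate a set $W_x$ of nodes outside $M_g$. For new elements, $W_{a_i}=\{b_i\}$ and $W_{b_i}=\{a_i\}$. For an original element $x$, the set $W_x$ consists of

- a private node $w_x$, and
- for each connector $e$ with $t_g(e)=x$, joining $g$ to $g'$, the nodes of $\mathrm{Lo}_{g'}(e)$ other than the new nodes created for $e$.

We require $|B_x|=|W_x|$. By (1), this determines the sizes by induction on the rank, and bounds them in terms of $C$.

Hence the number $m_g:=|M_g|+\sum_e|\mathrm{Hi}_{g'}(e)|$ is at most a constant $C'$, where the sum is over the connectors $e$ at $g$ and $g'$ is the other gadget of $e$. Put $k_0=2C'+1$. For each $g$, take a further set $Z_g$ of $k-m_g>k/2$ nodes. Let $Q$ consist of all nodes $w_x$, all sets $Z_g$, and $k+2$ more nodes, one of which is $r$.

*Edges.* The graph $G$ has the following edges.

i) The set $Q$ and each set $M_g$ are cliques.

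ii) Every node of $Z_g$ is adjacent to all of $M_g$, and $w_x$ is adjacent to all of $B_y$ for every $y\ge x$.

iii) If $e$ joins $g$ and $g'$, then $G$ contains all pairs in $M_g\times M_{g'}$ that are not in $\mathrm{Lo}_g(e)\times\mathrm{Lo}_{g'}(e)$. It also contains the edges $a_ib_i$ for $1\le i<c(e)$.

Let $Y_g=Z_g\cup\bigcup_e\mathrm{Hi}_{g'}(e)$, so that $|M_g|+|Y_g|=k$. For $x\in P_g$, the neighbors outside $M_g$ of a node of $B_x$ form exactly the set

$$Y_g\cup\bigcup_{y\le x}W_y .$$

Indeed, if $x\ge t_g(e)$, the node is adjacent to all of $M_{g'}$. Otherwise its neighbors in $M_{g'}$ are the nodes of $\mathrm{Hi}_{g'}(e)$, together with $b_i$ when $x=a_i$.

The sets $Y_g$ and $W_y$, $y\in P_g$, are pairwise disjoint, since distinct connectors at $g$ lead to distinct gadgets. Let $X\subseteq M_g$ be non-empty, and let $I$ be the smallest ideal with $X\subseteq B_I$. The set $\Gamma(X)$ of neighbors of $X$ outside $X$ then satisfies

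$$|\Gamma(X)|=|M_g|-|X|+|Y_g|+\sum_{y\in I}|W_y|=k+|B_I|-|X|. \tag{2}$$

*Cuts.* Let $F$ be any set of added edges and let $S$ be a set of at most $k$ nodes. One component of $(G+F)-S$ contains the non-empty clique $Q\setminus S$. Suppose that $X$ is another component. Then $\Gamma(X)\subseteq S$, so $S$ contains $Z_g$ whenever $X$ meets $M_g$. Since $|Z_g|>k/2$, the set $X$ lies in a single $M_g$. By (2), we have $X=B_I$ for an ideal $I$, and $S=\Gamma(B_I)$ has exactly $k$ nodes.

Thus $G$ is $k$-connected. Moreover, $G+F$ is $(k+1)$-connected if and only if every $B_I$ is *crossed* by $F$, meaning that some edge of $F$ joins $B_I$ to a node outside $B_I\cup\Gamma(B_I)$. If $B_I$ is not crossed, then $\Gamma(B_I)$ separates it from $r$. With Menger's theorem, this proves the assertion on the rooted version.

*Links.* For a connector $e$ as above, choose nodes $a_0\in B_{s_g(e)}$ and $b_c\in B_{s_{g'}(e)}$. Put into $L$ the $c$ links $a_{i-1}b_i$, $1\le i\le c$. None is an edge of $G$. Consider the sequence

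$$s_g(e),\ a_1,\ \dots,\ a_{c-1},\ t_g(e).$$

For an ideal $I$ of $P_g$, the $i$-th link crosses $B_I$ exactly when the $i$-th term is in $I$ and the next term is not. The same holds at $g'$, with the links in reverse order. Hence the links of a feasible set of connectors cross every $B_I$, and their number equals its cost.

Conversely, suppose that $F\subseteq L$ crosses every $B_I$. Let $F'$ be the set of connectors all of whose links are in $F$, so that $c(F')\le|F|$. Suppose that $F'$ fails to cover an ideal $I$ of an original poset $P_g$. Extend $I$ as follows, for each connector $e$ at $g$.

- If $t_g(e)\in I$, add all new elements of $e$ in $P_g$.
- If $s_g(e)\in I$ and $t_g(e)\notin I$, then some link of $e$ is missing from $F$. If the first missing one is the $i$-th, add the first $i-1$ new elements of the sequence.

The result is an ideal of the enlarged poset whose node set is not crossed by $F$, a contradiction. ∎

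## 3. A lower bound for covering a path with random up-links

We model a path by a segment and its up-links by closed unit intervals. Let $\Pi$ be a Poisson process of intensity $\lambda>0$ on $\mathbb R$. Call $[s,s+1]$ *cheap* if $s\in\Pi$, and *expensive* otherwise. The *price* of a finite family of unit intervals counts 1 for each cheap member and 2 for each expensive one. Define

$$\alpha(\lambda):=\frac{\lambda}{e^\lambda-1},\qquad \beta(\lambda):=\Big(\frac1{1-e^{-\lambda}}-\frac1\lambda\Big)^{-1}.$$

**Theorem 2.** *Let $\ell>0$. Among the covers of $[0,\ell]$ by unit intervals, the minimum number of expensive intervals has expectation at least $\alpha(\lambda)\ell$, and the minimum price has expectation at least $\beta(\lambda)\ell$.*

*Proof.* Call $z$ a *witness* if $z=s+j$, where $s\in\Pi$, $j$ is a positive integer, and $\Pi\cap(s,z]=\varnothing$. The expected number of witnesses in $[0,\ell)$ is $\ell\lambda\sum_{j\ge1}e^{-\lambda j}=\alpha(\lambda)\ell$. For each of them, every cover has an interval that starts in $(z-1,z]$. These ranges are pairwise disjoint and avoid $\Pi$, which proves the first bound.

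For the second bound, take a random variable $\Delta_0\in[0,1]$, independent of $\Pi$, with

$$\Pr[\Delta_0>t]=\varphi(t):=\frac{1-e^{-\lambda(1-t)}}{1-e^{-\lambda}}\qquad(0\le t\le1).$$

Put $R_{-1}=0$ and $R_0=\Delta_0$. For $j\ge 0$, let

$$R_{j+1}:=1+\max\big(\{R_{j-1}\}\cup(\Pi\cap(R_{j-1},R_j])\big),\qquad \Delta_{j+1}:=R_{j+1}-R_j .$$

By induction, all $\Delta_j$ lie in $[0,1]$.

We claim that, if a family of price at most $j$ covers $[0,z]$ with $z>0$, then $z\le R_j$. This is vacuous for $j\le0$. In a cover of price at most $j+1$, choose a member $[s,s+1]$ with $s<z\le s+1$. If $s>0$, the other members cover $[0,s]$. By induction, $s\le R_{j-1}$ if the chosen member is expensive, and $s\le R_j$ if it is cheap. Both inequalities are trivial for $s\le0$. In each case $z\le s+1\le R_{j+1}$, as claimed.

The pair $(R_{j-1},R_j)$ is determined by $\Delta_0$ and the points of $\Pi$ up to $R_{j-1}$. Given these data, the later points still form a Poisson process. So, if $\Delta_j$ has the law of $\Delta_0$, then

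$$\Pr[\Delta_{j+1}<1-t]=\varphi(t)e^{-\lambda t}=1-\varphi(1-t).$$

Thus all $\Delta_j$ have this law. Its mean is $\int_0^1\varphi=1/\beta(\lambda)$, and so $\mathbb E R_j=(j+1)/\beta(\lambda)$.

Let $\kappa$ be any number larger than the expected minimum price for $[0,\ell]$. Split $[0,M\ell]$ into $M$ segments of length $\ell$ and cover each optimally. The $M$ prices are bounded and identically distributed, and each is independent of all but a bounded number of the others. By Chebyshev's inequality, their sum is at most $j=\lceil\kappa M\rceil$ with probability $1-o(1)$ as $M\to\infty$. The claim now gives $\mathbb ER_j\ge(1-o(1))M\ell$. Therefore $\kappa\ge\beta(\lambda)\ell$. ∎

We also need some elementary facts about these functions. With $x=\lambda/2$,

$$\lambda+\alpha(\lambda)=x+x\coth x,\qquad \frac{2}{\beta(\lambda)}=1+\coth x-\frac1x .$$

The first expression is increasing. It is convex, since $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. The second is increasing and concave, by the standard inequalities $\sinh x>x$ and $(\sinh x/x)^3>\cosh x$. Hence $\alpha$ and $\beta$ are convex, and $\beta$ is decreasing. At $\lambda=1.15$ we have $\lambda+\alpha(\lambda)=1.6828\ldots$ and $\beta(\lambda)=1.6841\ldots$ Therefore

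$$\max\{\lambda+\alpha(\lambda),\ \beta(\lambda)\}>1.682\qquad\text{for all }\lambda>0. \tag{3}$$

## 4. A gap reduction for $k$-NCAP

A *label cover* instance consists of a biregular bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a surjection $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling *satisfies* $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. We use the following result [Arora et al. 1998, Raz 1998], in the regular form of [Feige 1998].

> For every $\delta>0$, it is NP-hard to distinguish *yes-instances*, in which some labeling satisfies all edges, from *no-instances*, in which every labeling satisfies at most a $\delta$ fraction of them. This holds with degrees and alphabet sizes bounded in terms of $\delta$.

Write $[n]=\{1,\dots,n\}$. Fix $h=1000$ and $\varepsilon=1/2000$. The construction uses large integers $q$ and $N$, then a large integer $H$, and then a small $\delta$. They are absolute constants, chosen in this order in Lemma 3. Put $K=Nq$ and $T=K-q+1$.

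**Layers.** For $0\le i\le h$, let $U_i=(U')^i\times U^{h-i}$ and $\Sigma_i=(\Sigma')^i\times\Sigma^{h-i}$. Join $u\in U_{i-1}$ to $v\in U_i$ if their $i$-th coordinates are adjacent and their other coordinates agree. The map $\pi_{uv}$ applies the original map in coordinate $i$ and the identity elsewhere. Consecutive layers form a biregular graph.

In a yes-instance, one labeling of all layers satisfies all edges. In a no-instance, any labeling satisfies at most a $\delta$ fraction of the edges between two consecutive layers, as one sees by fixing the other coordinates. We regard each $\Sigma_i$ as a subset of $\mathbb Z_R$, where $R=\max_i|\Sigma_i|$.

**Gadgets.** A *slot* is a string in $[K]^H$. A *type* of level $i$ is a sequence of $h-i$ slots. A gadget of level $i$ is specified by

- a type $\theta$ of level $i$ and a vertex $v\in U_i$;
- a map $\psi:\Sigma_i\to\mathbb Z_q$;
- a copy index in $\mathbb Z_R$.

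For $i\ge1$, the specification also includes

- a number $d\in[H]$ and a slot $w$;
- for each $\tau\in[K]$, a slot $w_\tau$, a number $j_\tau\in[N]$, and a gadget $g_\tau$ of level $i-1$.

Here the vertex $u_\tau$ of $g_\tau$ must be adjacent to $v$, and the type of $g_\tau$ must be $\theta\sigma_\tau$. The slot $\sigma_\tau$ consists of the first $d-1$ symbols of $w$, then $\tau$, then the last $H-d$ symbols of $w_\tau$. Thus $\sigma_1<\dots<\sigma_K$ lexicographically.

There is one gadget for every specification. Let $n_i$ be the number of gadgets of level $i$. By induction, the number of these with a given type and vertex is bounded by a constant and does not depend on that type and vertex. So a uniformly random gadget is obtained by making the listed choices uniformly. For $a\in\mathbb Z_R$, let $g+a$ be the gadget obtained from $g$ by adding $a$ to its copy index.

**Tracks and connectors.** A *track* of a gadget of level $i$ is a pair $(b,\tau)\in\Sigma_i\times[K]$ with $\tau\equiv\psi(b)\pmod q$. It has *label* $b$ and *interval* $[\tau-q,\tau]$. Each label has $N$ tracks, which we order by $\tau$. Their intervals cover $[0,T]$.

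Let $g$ have level $i\ge1$. For each $\tau\in[K]$ and $a\in\Sigma_{i-1}$ such that $(\pi_{u_\tau v}(a),\tau)$ is a track of $g$, create a connector of *level $i$*. It *enters* this track, and it *leaves* the $j_\tau$-th track with label $a$ of the gadget $g_\tau+a$. Different values of $\tau$ give different types, and for fixed $\tau$ different values of $a$ give different copy indices. Hence no two connectors join the same pair of gadgets.

If $g$ and $\tau$ are uniform, then $(g_\tau+a,j_\tau)$ is uniform for each fixed $a$. Independently, the congruence that defines a track holds with probability $1/q$. So every track of level $i-1$ is left by exactly

$$D_i=n_iK\cdot\frac1{n_{i-1}N}\cdot\frac1q=\frac{n_i}{n_{i-1}}$$

connectors. This positive integer is bounded by a constant, because $|U_i|/|U_{i-1}|$ is a ratio of degrees.

Connectors of level $i$ get the integer cost $n_h/n_i=D_{i+1}\cdots D_h$. From now on we measure costs in units of $Nn_h$. A connector of level $i$ then costs $1/(Nn_i)$, and the connectors leaving one track of level $i-1$ cost $1/(Nn_{i-1})$ in total.

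**Posets.** The poset $P_g$ contains a chain $0<1<\dots<T-1$, the *spine*. When a number $\tau\ge T$ is used as an end, it stands for $\infty$.

Consider a track $(b,\tau)$ left by $D$ connectors, in any fixed order; at level $h$ we have $D=0$. Let $y_0$ be the spine element $\max\{0,\tau-q\}$, and attach a chain of further elements $y_0<y_1<\dots<y_D$. The $j$-th leaving connector has start $y_{j-1}$ and end $y_j$. Every entering connector has start $y_D$ and end $\tau$. At level 0 no connectors enter, and there we set $y_D=\tau$ instead of attaching this last element. The order has no relations other than those generated by the spine and the attached chains.

Given a set $F$ of connectors, call a track *complete* if $F$ contains all connectors leaving it and, unless the level is 0, at least one connector entering it.

**Lemma 1.** *The instance is $C$-bounded for a constant $C$. A set $F$ is feasible if and only if, in every gadget, the intervals of the complete tracks cover $[0,T]$.*

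*Proof.* Poset sizes, costs and numbers of connectors per gadget are bounded by construction. The types form a tree of constant size, in which $\theta\sigma$ is a child of $\theta$. Run a depth first search that visits children in lexicographic order. Let $\mathrm{in}(\theta)<\mathrm{out}(\theta)$ be the times at which it enters and exits $\theta$, all times being distinct.

In a gadget of type $\theta$ and level at least 1, give each spine element $\tau\ge1$ the rank $\mathrm{out}(\theta\sigma_\tau)$. Give all remaining elements of gadgets of type $\theta$ the rank $\mathrm{in}(\theta)$.

Consider a connector that enters a track $(b,\tau)$ of a gadget $g$ of type $\theta$. Its other gadget $g'$ has type $\theta\sigma_\tau$.

- If its end in $g$ is finite, that end has rank $\mathrm{out}(\theta\sigma_\tau)$, which exceeds all ranks in $g'$.
- If its end in $g'$ is finite, that end has rank $\mathrm{in}(\theta\sigma_\tau)$. An element $y\not\ge\tau$ of $P_g$ has rank $\mathrm{in}(\theta)$, or rank $\mathrm{out}(\theta\sigma_{\tau'})$ with $\tau'<\tau$. Both are smaller.

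This proves (1).

Suppose that the complete tracks of $g$ cover $[0,T]$. Let $I$ be an ideal with largest spine element $z$. Some complete track has $y_0\le z<\tau$. Its connectors in $F$ lead from $y_0\in I$ to $\tau\notin I$, so one of them covers $I$.

Otherwise, let $z<T$ be the largest integer such that the complete tracks cover $[0,z]$, with $z=0$ if there is none. Every complete track with $y_0\le z$ then has $\tau\le z$. Form an ideal from the spine elements $0,\dots,z$ and the following elements. On each track with $y_0\le z$, take $y_1,\dots,y_j$, where $j$ is largest such that the first $j$ leaving connectors are in $F$. No connector of $F$ covers this ideal. ∎

Since the maps $\pi_{uv}$ are surjective, the set of all connectors is feasible.

**Lemma 2.** *For a yes-instance, the optimum is at most $h$.*

*Proof.* Fix a labeling that satisfies all edges. In each gadget, select the $N$ tracks that carry the label of its vertex. Take all connectors leaving selected tracks. This costs 1 per level. A selected track $(b,\tau)$ of level at least 1 is entered by the connector defined by $\tau$ and the label of $u_\tau$, and this connector leaves a selected track. So all selected tracks are complete, and Lemma 1 applies. ∎

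Now consider a no-instance and a feasible set $F$. In each gadget, fix an inclusion-minimal family of complete tracks whose intervals cover $[0,T]$, and call these tracks *active*. A gadget has at least $\lceil T/q\rceil=N$ active tracks. By minimality, their sorted right endpoints satisfy $\tau_{j+2}>\tau_j+q$, so it has at most $2N$.

Call a connector *forced* if it leaves an active track. Forced connectors belong to $F$. Define two families of averages:

- $Np_i$ is the average number of active tracks in a gadget of level $i-1$, for $1\le i\le h+1$;
- $Nf_i$ is the average number of active tracks that are entered by no forced connector, in a gadget of level $i$, for $1\le i\le h$.

Thus $p_i\in[1,2]$. The forced connectors of level $i$ cost $p_i$. Each track counted by $f_i$ is entered by another connector of $F$. Hence

$$c(F)\ge\sum_{i=1}^h(p_i+f_i). \tag{4}$$

**Lemma 3.** *The constants $q,N,H,\delta$ can be chosen so that, for every no-instance, every feasible $F$ and every $i\in[h]$,*

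$$f_i\ge\alpha(p_i)-\varepsilon\qquad\text{and}\qquad f_i+p_{i+1}\ge\beta(p_i)-\varepsilon .$$

*Proof.* Choose a gadget $g$ of level $i$ uniformly at random, and let $\omega=(\theta,v,d,w)$. Let $\Lambda_\tau$ be the set of labels $a\in\Sigma_{i-1}$ for which the $j_\tau$-th track with label $a$ of $g_\tau+a$ is active. Put $\Lambda'_\tau=\pi_{u_\tau v}(\Lambda_\tau)$. Given $\omega$, the pairs $(\Lambda_\tau,\Lambda'_\tau)$ and the map $\psi$ are mutually independent. A forced connector enters some track of $g$ with right endpoint $\tau$ exactly when $\tau$ belongs to

$$\Phi:=\{\tau\in[K]:\ \psi(b)\equiv\tau \pmod q\text{ for some }b\in\Lambda'_\tau\}.$$

We compare $\Phi$ with a Poisson process in four steps.

*Step 1: the expected list sizes are nearly equal.* The map $g'\mapsto g'+a$ permutes the gadgets with a given type and vertex. So, given the type and vertex of $g_\tau$, the mean of $|\Lambda_\tau|$ is the average number of active tracks in such gadgets, divided by $N$. In particular, $p_\tau(\omega):=\mathbb E[\,|\Lambda_\tau|\mid\omega]$ lies in $[1,2]$. Let $p(\omega)$ be the average of $p_\tau(\omega)$ over $\tau$. Then $\mathbb E\,p(\omega)=p_i$.

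Fix $\theta$ and $v$. For a slot $\sigma$, let $N\mu(\sigma)$ be the average number of active tracks in the gadgets of type $\theta\sigma$ whose vertex is adjacent to $v$. For uniform $\sigma$, let $\mu_j$ be the conditional mean of $\mu(\sigma)$ given the first $j$ symbols. This is a martingale with values in $[1,2]$, so $\sum_{j=1}^H\mathbb E(\mu_j-\mu_{j-1})^2\le1$.

For uniform $d,w,\tau$, the difference $p_\tau(\omega)-p(\omega)$ has the law of $\mu_d-\mu_{d-1}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{\tau=1}^K\frac{|p_\tau(\omega)-p(\omega)|}{q}\le\frac N{\sqrt H}. \tag{5}$$

*Step 2: the projected lists are usually disjoint.* Fix $\tau\ne\tau'$ and $\theta,d,w$. Label the two layers at random as follows. For each $u\in U_{i-1}$, sample $\Lambda_\tau$ conditioned on $u_\tau=u$, and give $u$ a uniform element of it. This conditional law does not depend on $v$. For each $v\in U_i$, independently sample $\Lambda'_{\tau'}$ given $v$, and give $v$ a uniform element of it. Empty lists yield arbitrary labels.

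For a uniform edge $uv$, the two sampled lists have the same joint law as in a random gadget with these $\theta,d,w$. Let $M=\delta^{-1/3}$. If $\Lambda'_\tau\cap\Lambda'_{\tau'}\neq\varnothing$ and $|\Lambda_\tau|,|\Lambda_{\tau'}|\le M$, the edge is satisfied with probability at least $M^{-2}$. No labeling satisfies more than a $\delta$ fraction of the edges. With Markov's inequality, we get

$$\Pr[\Lambda'_\tau\cap\Lambda'_{\tau'}\ne\varnothing]\le\delta M^2+4/M=5\delta^{1/3}.$$

So the sets $\Lambda'_\tau$ are pairwise disjoint, except with probability at most $3K^2\delta^{1/3}$.

*Step 3: coupling.* In the definition of $\Phi$, replace $\psi$ by an independent uniform map for each $\tau$. Given pairwise disjoint sets $\Lambda'_\tau$, this does not change the law of $\Phi$. After the replacement, the events $\tau\in\Phi$ are independent given $\omega$, and their probabilities are at most $p_\tau(\omega)/q$.

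Let $\Phi^*$ be a set that, given $\omega$, contains each $\tau\in[K]$ independently with probability $p(\omega)/q$. By Step 2 and (5), we can couple $g$ with $\Phi^*$ so that the original set $\Phi$ is contained in $\Phi^*$, except with probability at most

$$\eta:=3K^2\delta^{1/3}+N/\sqrt H .$$

Put $\lambda(\omega)=-(q+1)\ln(1-p(\omega)/q)$. Given $\omega$, we may realize $\Phi^*$ as the set of $\tau$ for which a Poisson process of intensity $\lambda(\omega)$ has a point in the cell

$$\Big(\frac{\tau-q-1}{q+1},\ \frac{\tau-q}{q+1}\Big].$$

*Step 4: applying Theorem 2.* Scale all intervals by $1/(q+1)$, and put $\ell=T/(q+1)\le N$. The scaled interval of a track $(b,\tau)$ lies in $[s,s+1]$ for every $s$ in the cell of $\tau$. Hence the active tracks of $g$ yield a cover of $[0,\ell]$ with one unit interval per track. If $\Phi\subseteq\Phi^*$, this interval can be chosen cheap whenever a forced connector enters the track.

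In every outcome, the two minima in Theorem 2 are at most $N$ and $2N$, respectively. Taking expectations, we obtain

$$f_i\ge\frac\ell N\,\mathbb E\,\alpha(\lambda(\omega))-\eta,\qquad f_i+p_{i+1}\ge\frac\ell N\,\mathbb E\,\beta(\lambda(\omega))-2\eta .$$

As $q,N\to\infty$, we have $\ell/N\to1$, and $\lambda(\omega)-p(\omega)\to0$ uniformly for $p(\omega)\in[1,2]$. Choose $q$ and $N$ so that replacing $\ell/N$ by 1 and $\lambda(\omega)$ by $p(\omega)$ changes each right-hand side by at most $\varepsilon/2$. Then choose $H$ and $\delta$ so that $2\eta\le\varepsilon/2$. Since $\alpha$ and $\beta$ are convex and $\mathbb E\,p(\omega)=p_i$, Jensen's inequality completes the proof. ∎

We now combine these results.

**Theorem 3.** *There is a constant $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate $k$-NCAP within a factor $1.68$, even when all links have cost 1.*

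*Proof.* Consider a no-instance and a feasible set $F$ of connectors. Let $\bar p$ be the mean of $p_1,\dots,p_h$. By (4), the first inequality of Lemma 3 and convexity,

$$c(F)/h\ge\bar p+\alpha(\bar p)-\varepsilon .$$

Since $p_{h+1}-p_1\le1$, inequality (4) also gives $c(F)\ge\sum_{i=1}^h(f_i+p_{i+1})-1$. The second inequality of Lemma 3 then yields

$$c(F)/h\ge\beta(\bar p)-\varepsilon-1/h .$$

By (3), we conclude that $c(F)>(1.682-0.0015)h>1.68h$. For a yes-instance, the optimum is at most $h$ by Lemma 2.

All parameters are constants, so the Poset Cover instance is built in polynomial time. It is $C$-bounded by Lemma 1, and Theorem 1 transfers the gap to unit-cost $k$-NCAP. ∎

**Corollary 1.** *For every sufficiently large fixed $k$, each of the following problems is NP-hard to approximate within $1.68$:*

*i) the rooted version of $k$-NCAP with unit costs;*

*ii) finding a minimum cost $k$-connected spanning subgraph of a graph with edge costs in $\{0,1\}$;*

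*iii) making a $k$-connected digraph $(k+1)$-connected with the fewest arcs from a given set.*

*Proof.* Item i) follows from the last assertion of Theorem 1. For item ii), apply Theorem 3 with $k-1$ in place of $k$, and give cost 0 to the edges of $G$ and cost 1 to the links.

For item iii), replace each edge of $G$ by two opposite arcs. Every link joins gadgets of consecutive levels; direct it from the even level to the odd one. Add arcs from $r$ to all nodes of even gadgets, and from all nodes of odd gadgets to $r$.

Add any set of links and delete a set $S$ of at most $k$ nodes. Suppose that the set of remaining nodes that cannot reach $Q\setminus S$ is non-empty. As in Theorem 1, it equals some $B_I$, and $S=\Gamma(B_I)$. Then $r\notin S$, so the gadget is even and no added link crosses $B_I$. The same argument applies to odd gadgets and the nodes that cannot be reached from $Q\setminus S$. Conversely, a set $B_I$ that is not crossed has only $k$ out-neighbors if its gadget is even, and only $k$ in-neighbors if it is odd. Hence the feasible sets of links are unchanged. ∎

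## 5. Conclusion

Unless P = NP, the ratio $1.5+\varepsilon$ of edge-connectivity augmentation cannot be matched for node-connectivity when $k$ is large. For the rooted version and large fixed $k$, the best possible ratio then lies between $1.68$ and $2$; we have not determined it. Our constant $k_0$ is very large, and it would be interesting to find the smallest $k$ for which $k$-NCAP is hard to approximate within some factor greater than $1.5$.

## References

Angelidakis, H., Hyatt-Denesik, D., and Sanità, L. (2023). Node connectivity augmentation via iterative randomized rounding. *Math. Program.*, 199:995–1031.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555.

Azevedo, G. M. de and Wakabayashi, Y. An efficient algorithm to add up-links to a rooted tree to obtain a minimum cost 2-connected graph. Universidade de São Paulo.

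Belgi, A. and Nutov, Z. (2026). Constant-factor approximation algorithms for minimum-cost $k$-node-connectivity augmentation. arXiv:2611.35858.

Cecchetto, F., Traub, V., and Zenklusen, R. (2021). Bridging the gap between tree and connectivity augmentation: unified and stronger approaches. In *STOC 2021*, pages 370–383.

Cohen-Addad, V., Drygala, M., Klein, N., and Svensson, O. (2026). A strong linear programming relaxation for weighted tree augmentation. arXiv:2603.29582.

Dinur, I., Guruswami, V., Khot, S., and Regev, O. (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5):1129–1146.

Eswaran, K. P. and Tarjan, R. E. (1976). Augmentation problems. *SIAM J. Comput.*, 5(4):653–665.

Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652.

Feige, U., Koren, T., and Tennenholtz, M. (2017). Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*, 46(1):190–223.

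Frank, A. and Tardos, É. (1989). An application of submodular flows. *Linear Algebra Appl.*, 114/115:329–348.

Frederickson, G. N. and Ja'Ja', J. (1981). Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.*, 10(2):270–283.

Khuller, S. and Raghavachari, B. (1996). Improved approximation algorithms for uniform connectivity problems. *J. Algorithms*, 21(2):434–450.

Kortsarz, G., Krauthgamer, R., and Lee, J. R. (2004). Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 33(3):704–720.

Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803.

Traub, V. and Zenklusen, R. (2021). A better-than-2 approximation for weighted tree augmentation. In *FOCS 2021*, pages 1–12.

Traub, V. and Zenklusen, R. (2022). Local search for weighted tree augmentation and Steiner tree. In *SODA 2022*, pages 3253–3271.

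Traub, V. and Zenklusen, R. (2023). A $(1.5+\varepsilon)$-approximation algorithm for weighted connectivity augmentation. In *STOC 2023*, pages 1820–1833.
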